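# Conditional Lower Bounds for Competitive Division of Mixed Manna with Few Agents or Few Items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive equilibrium (CE) of a mixed manna with linear utilities can be found in polynomial time when the number $n$ of agents or the number $m$ of items is fixed. The known algorithms enumerate candidates, which puts $n$ or $m$ in the exponent. We prove nearly matching conditional lower bounds, even when all items are bads and only one exact equilibrium is wanted.

Assume that, for every $\varepsilon>0$, the CLS-complete problem End-of-Potential-Line cannot be solved in time $2^{O(s^{1-\varepsilon})}$ on circuits of size $s$. When budgets may differ, no algorithm then finds a CE in time $2^{\mathrm{poly}(n)}L^{O(n^{1-\varepsilon})}$ or $2^{\mathrm{poly}(m)}L^{O(m^{1-\varepsilon})}$, where $L$ is the input length. For equal budgets, the same assumption excludes time $2^{\mathrm{poly}(n)}L^{O(n^{1/4-\varepsilon})}$. We also show that finding a CE with the largest product of disutilities is W[1]-hard in the number of agents, even with equal budgets.

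## KEYWORDS

Fair division; Competitive equilibrium; Mixed manna; Parameterized complexity; CLS

## 1 INTRODUCTION

People who divide an estate or dissolve a firm must share debts and duties along with assets. A collection of divisible items that may contain both goods and bads is called a *mixed manna*. Competitive division gives each agent a virtual budget and looks for prices at which the market clears. Bogomolnaia et al. [3] proved that such a competitive equilibrium (CE) exists under linear utilities. It is Pareto optimal, and with equal entitlements it is envy-free.

Computing a CE is difficult only in *negative* instances, where the bads outweigh the goods. Garg and McGlaughlin [13] solve these instances by a cell decomposition, and Brânzei and Sandomirskiy [5] give a related enumeration for bads alone. Both algorithms list all equilibrium utility profiles in time $L^{O(\min(n,m))}$. The general problem has since been proved CLS-hard [17, 18].

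These hardness proofs use many agents and many items, whereas applications typically involve a small group [13]. For a small group, the exponent decides whether exact competitive division is practical. An algorithm running in time $2^{n}\,\mathrm{poly}(m)$ could serve ten agents with a thousand items, and one running in time $m^{n}$ could not. CLS-hardness is compatible with either outcome. The large number of equilibria does not settle the matter, since a mechanism needs only one.

We therefore ask whether finding one equilibrium is substantially easier than enumeration.

### 1.1 Our Contribution

We give a conditional negative answer. Our assumption, Hypothesis 2.2, is that End-of-Potential-Line (EOPL) needs nearly exponential time. It follows from the corresponding non-uniform assumptions for PPAD and PLS (Proposition 2.3). It gives the following bounds for exact equilibria, for all $c\ge1$ and $0<\varepsilon<1/4$.

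| Parameter | Budgets | Upper bound [13] | Excluded running time |
|---|---|---|---|
| $n$ agents | arbitrary | $L^{O(n)}$ | $2^{n^c}L^{O(n^{1-\varepsilon})}$ |
| $m$ items | arbitrary | $L^{O(m)}$ | $2^{m^c}L^{O(m^{1-\varepsilon})}$ |
| $n$ agents | equal | $L^{O(n)}$ | $2^{n^c}L^{O(n^{1/4-\varepsilon})}$ |

Under the hypothesis, both exponents of [13] are thus nearly optimal for arbitrary budgets. For equal budgets a polynomial gap remains in the exponent.

The underlying reduction (Theorem 3.1) is unconditional. It turns an EOPL instance described by $k$ lookup tables, however large, into a market with $O(k)$ agents or $O(k)$ items. It also shows that selecting a CE with the largest product of disutilities is W[1]-hard in $n$, even with equal budgets (Theorem 3.10).

The proof has two main new ideas. First, a composition of $O(k)$ foldings of the real line can evaluate the whole circuit, and each folding costs only two agents. Second, we encode EOPL with a constant number of real variables, so this cost is paid only a constant number of times. For equal budgets we add a mirror construction that cancels the influence of the auxiliary agents' incomes.

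### 1.2 Related Work

Cell decomposition for markets goes back to Devanur and Kannan [8]. For bads with equal budgets, approximate equilibria can be computed in time polynomial in the input and the inverse error [4, 6]. Exact computation for bads lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ [6]. This class equals CLS [10], and EOPL [12, 15] is complete for it [14].

The closest results are the CLS-hardness theorems of Kroer, Mehta and Nan [17] and of Liu et al. [18]. Both reduce from quadratic programming and use unequal budgets. Both also simulate a square by a chain of gadgets. In [17] this chain is the counting network of Disser and Skutella [9], which descends from Zadeh [21]. Our ladders generalize that network to arbitrary foldings and non-quadratic functions. Our final step, a second-order expansion of the market, is similar to steps in [17, 18] and uses the potential function of [7].

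We borrow several other techniques. Paths are embedded as valleys in [10, 15]. Penalties of decreasing weight simulate circuits in [2, 11], and their interpretation as backpropagation is from [11]. Packing table entries into the digits of long numbers is familiar from lower bounds for $k$-SUM [20].

## 2 PRELIMINARIES

There are $n$ agents and $m$ divisible items, each in unit supply. In our markets all items are bads, so they are negative instances of mixed manna. We reverse the signs used in [13]. Agent $i$ has disutility $d_{ij}>0$ per unit of item $j$, must earn her budget $b_i>0$, and is paid $p_j>0$ per unit of item $j$.

**Definition 2.1.** An allocation $x\ge0$ and prices $p$ form a CE if

- $\sum_i x_{ij}=1$ for every item $j$;
- $\sum_j p_jx_{ij}=b_i$ for every agent $i$;
- $x_{ij}>0$ only if $p_j/d_{ij}=\lambda_i$, where $\lambda_i=\max_l p_l/d_{il}$.

At a CE, $p_j=\min_i\lambda_id_{ij}$, and agent $i$ has total disutility $b_i/\lambda_i$.

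### 2.1 End-of-Potential-Line

An EOPL instance consists of Boolean circuits that assign to each $N$-bit string a successor, a predecessor and a nonnegative integer potential. There is an edge $u\to v$ if $v$ is the successor of $u$, $u$ is the predecessor of $v$, and $v$ has larger potential. Vertex $0$ has potential $0$ and an outgoing edge. A solution is a vertex other than $0$ with total degree one. The *size* of the instance is its number of inputs, outputs and binary gates.

**Hypothesis 2.2.** There is no $\varepsilon>0$ such that EOPL instances of size $s$ can be solved deterministically in time $2^{O(s^{1-\varepsilon})}$.

This is a CLS analogue of the hypothesis for PPAD in [1], with more slack in the exponent. We deliberately do not assume a $2^{\Omega(s)}$ bound. That bound would imply the Exponential Time Hypothesis for 3-SAT, whose recent refutations are discussed in [19].

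The PPAD-complete problem End-of-Line is defined in the same way but without potentials, with $0$ required to be a source. The PLS-complete problem Iter is given by a circuit $A$ on $\{0,\dots,M-1\}$. Call $u$ *live* if $A(u)>u$. Vertex $0$ is live, and the task is to find a live $u$ such that $A(u)$ is not live.

**Proposition 2.3.** *Suppose that End-of-Line and Iter each require circuits of size $2^{s^{1-o(1)}}$ on instances of size at most $s$, for all large $s$. Then Hypothesis 2.2 holds.*

*Proof.* We use a linear-size variant of the construction in [14]. Take one instance of each problem, both padded to $\{0,\dots,M-1\}$. In the End-of-Line graph, let $i'$ be the successor of $i$, with $i'=i$ if $i$ is isolated. This injection is undefined exactly at the sinks and misses exactly the sources.

For $0\le\tau\le M^2$, create a vertex $(\tau,v,i)$ whenever $v$ is live and $vM+i\ge\tau$. Write $\tau=uM+r$ with $0\le r<M$. If $u$ and $A(u)$ are live, use the rules
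$$(\tau,u,r)\to(\tau+1,A(u),0),\qquad(\tau,A(u),i)\to(\tau+1,A(u),i'),$$
omitting the edge when $i'$ is undefined. Every vertex $(\tau,v,i)\neq(\tau,u,r)$ not covered by these rules points to $(\tau+1,v,i)$. A vertex with no outgoing edge reveals a solution of one of the two instances. So does a vertex with $\tau>0$ and no incoming edge.

Place a reversed copy of this graph before time $0$. Join the copy of $(0,v,i)$ to $(0,v,i)$ if $v\ne0$, and to $(0,0,i')$ if $v=0$. Join a new start vertex to $(0,0,0)$, and use shifted time as the potential. This EOPL instance has size $O(s)$, and each of its solutions solves one of the two given instances.

If the hypothesis fails, some algorithm therefore solves one member of every pair in time $2^{O(s^{1-\varepsilon})}$. We finish with a halving argument as in [16]. Given a set of instances of each problem, averaging yields a member of one set that, used as the partner, makes the algorithm solve half of the other set. Hard-wire that member, discard the solved instances, and repeat. After $\mathrm{poly}(s)$ rounds one set is empty. That problem has circuits of size $2^{O(s^{1-\varepsilon})}$, a contradiction. □

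### 2.2 Circuits of Tables

A *$(k,w)$-circuit* has at most $kw$ input bits, $kw$ output bits and $k$ gates. Each gate reads at most $2w$ bits, outputs at most $w$ bits, and is given by its truth table. A *$(k,w)$-instance* of EOPL is one described by such circuits.

A Boolean circuit of size at most $kw$ becomes a $(k,w)$-circuit when its gates are grouped, in topological order, into blocks of $w$.

## 3 REDUCTION

**Theorem 3.1.** *From a $(k,w)$-instance of EOPL one can construct, in time $\mathrm{poly}(k,2^w)$, a linear market of bads of each of the following kinds:*

*(a) $O(k)$ agents, with two distinct budget values;*

*(b) $O(k)$ items, with unrestricted budgets;*

*(c) $O(k^4)$ agents, with equal budgets.*

*In each case, a solution of the instance can be computed in polynomial time from the prices of any CE.*

In particular, none of these three market problems is fixed-parameter tractable unless EOPL is fixed-parameter tractable in the number of tables.

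**Corollary 3.2.** *Under Hypothesis 2.2, no deterministic algorithm computes an exact CE within any of the three excluded running times of Section 1.1.*

*Proof.* Given an instance of size $s$, put $\alpha=1/(8c)$, $k=\lceil s^\alpha\rceil$ and $w=\lceil s/k\rceil$. The markets of Theorem 3.1 have length $L=2^{O(s^{1-\alpha})}$. Any of the three algorithms would solve the instance in time
$$2^{O(k^{4c})}L^{O(k^{1-\varepsilon})}=2^{O(s^{1/2}+s^{1-\alpha\varepsilon})}.\qquad\square$$

We prove Theorem 3.1 by passing from EOPL to a piecewise linear function (Sections 3.1–3.2), a smooth function (3.3), a network (3.4–3.5) and a market (3.6–3.7).

From now on, $q=2^w$ and $s=kw$. A number is *short* if it is a dyadic rational with $O(s)$ bits. All constructions take time $\mathrm{poly}(k,q)$. We write $x_+=\max(x,0)$.

### 3.1 Evaluating a Circuit by Folding

A *zigzag* is a continuous function $\mathbb R\to\mathbb R$ with slopes $\pm1$ and $q^{O(1)}$ turning points. Its turning points and its value at $0$ must be short. A *ramp* is a function
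$$\sigma(x)=\int_0^x\mathbf 1[\varphi(y)>0]\,dy,\qquad \varphi=\varphi_h\circ\dots\circ\varphi_1,$$
given by $h=O(k)$ zigzags.

**Lemma 3.3.** *Let $\sigma$ be a ramp and let $R=2^{O(s)}$ be a power of two.*

*(i) $\sigma$ can be evaluated in polynomial time.*

*(ii) The inverse of $\mathrm{id}+\sigma$ is $\mathrm{id}-\tilde\sigma/2$ for a ramp $\tilde\sigma$.*

*(iii) $\sigma(Rx)/R$ and $x_+$ are ramps. Some ramp equals $(x+\mathrm{dist}(x,\mathbb Z))/2$ on $[-R,R]$.*

*Proof.* Let $\sigma_j$ be the ramp given by $\varphi_{j+1},\dots,\varphi_h$, so that $\sigma_0=\sigma$ and $\sigma_h(x)=x_+$. On a piece of $\varphi_j$ with slope $\pm1$,
$$\sigma_{j-1}=\pm\,\sigma_j\circ\varphi_j+\text{const}.$$
All data lie on one grid $2^{-O(s)}\mathbb Z$, which every $\varphi_j$ and $\sigma_j$ maps into itself. Tabulating the constants for $j=h,\dots,1$ proves (i).

The increasing maps $\psi_j=\mathrm{id}+\sigma_j$ satisfy the same relation, so $\psi_j\circ\varphi_j\circ\psi_{j-1}^{-1}$ is a zigzag. These zigzags compose to $\psi_h\circ\varphi\circ\psi_0^{-1}$. Almost everywhere, this function is positive exactly where $\psi_0^{-1}$ has slope $1/2$ rather than $1$. This proves (ii).

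For the first two claims of (iii), rescale the zigzags or take $\varphi=\mathrm{id}$. For the last, note that
$$\mathrm{dist}(\mathrm{dist}(x,q\rho\mathbb Z),\rho\mathbb Z)=\mathrm{dist}(x,\rho\mathbb Z),$$
and that $\mathrm{dist}(\cdot,\rho\mathbb Z)$ has $O(q)$ turning points on $[-q\rho,q\rho]$. Hence $O(k)$ zigzags compute $\mathrm{dist}(\cdot,\mathbb Z)$ on $[-2R,2R]$. Take $\varphi(x)=\frac14-\mathrm{dist}(x-\frac14,\mathbb Z)$. □

**Lemma 3.4.** *Let an $(O(k),w)$-circuit compute $A:\{0,\dots,q^r-1\}\to\{0,\dots,\ell-1\}$, where $\ell=2^{O(s)}$ is a power of two. There are a ramp $\sigma$ and a short integer $P$ such that*
$$A(i)=\sigma(Pi+\ell)-\sigma(Pi-\ell)-\ell\quad\text{for all }i.$$

*Proof.* It suffices to compose $O(k)$ zigzags so that $\varphi(Pi+y)=A(i)\pm y$ for $|y|\le\ell$, with a sign that depends only on $i$.

*Moves.* Fix a spacing $U$ and a table $\Theta$ with $|\Theta(c)|\le\tau\le U/4$. For integers $|c|\le2q^2$, prescribe
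$$x\mapsto(-1)^c(x-cU)+\Theta(c)\qquad\text{when }|x-cU|\le U/2-\tau.$$
Consecutive intervals are $2\tau$ apart, and the values at their facing ends differ by at most $2\tau$. So the map extends to a zigzag, which we call a *move*. It removes the digit $c$, negates the remainder if $c$ is odd, and adds a table entry.

*Blocks.* Let $c_1,\dots,c_r$ be the base-$q$ digits of $i$, most significant first, with digit $j$ complemented when $c_1+\dots+c_{j-1}$ is odd. A Boolean circuit of size $O(s)$ recovers $i$ from these numbers. We may therefore treat them as the inputs of the circuit for $A$.

Number the inputs and then the gates as blocks $1,\dots,K$ in topological order, where $K=O(k)$. For a gate $l>r$, let $c_l<q^2$ be the number formed by the bits it reads. Put $U_j=\ell(32q^2)^{K+1-j}$ and $P=U_0$. Then
$$\sum_{l>j}2q^2U_l+2\ell\le U_j/4\qquad(0\le j\le K).\tag{1}$$

*Reading the input.* For a $t$-digit number $i'$, put $z_t(i')=i'-(q^t-1)/2$. Complementing the digits negates $z_t$. After a translation, which can be absorbed into a zigzag, we start from $Pz_r(i)+y$.

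Before step $j\le r$, the current number has the form $Pz_t(i')+e$ with $t=r-j+1$ and $|e|\le P/4$. Let $U=Pq^{t-1}$. Adding $(q-1)U/2$ gives
$$cU+Pz_{t-1}(i'')+e,$$
where $c$ is the leading digit of $i'$ and $i''$ is the rest. The last two terms total at most $U/2-P/4$ in absolute value. Apply the move with $\tau=P/4$ and $\Theta(c)=2cU_j$ for $0\le c<q$. The digit it reads is $c_j$, and (1) maintains the bound on $e$. After $r$ steps the number is $\sum_{j\le r}\pm2c_jU_j\pm y$.

*Evaluating the gates.* Each bit of $A(i)$, and each bit of $c_l$ for $l>r$, is an output of a single block. For $j=1,\dots,K$, apply a move with spacing $U_j$ and $\tau=U_j/4$. Its table entry at $\pm2c$ is the contribution that block $j$, on input $c$, makes to
$$\sum_{l>r}2c_lU_l+A(i).$$
Unused entries are zero. When move $j$ is applied, all contributions to $c_j$ have been added. By (1), the move reads $\pm2c_j$. This digit is even, so nothing is negated. The final number is $A(i)\pm y$. □

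### 3.2 A Hard Function of Three Variables

A *program* has three real inputs, ranging over a box, and $O(1)$ gates. Each gate applies a ramp to an affine combination of inputs and earlier gate values. The output is another affine combination. All coefficients are short.

Fix a tolerance $\pi>0$ and evaluate the program at a point $X$. Replace each ramp by multiplication by one of its average slopes, taken over an interval contained in the $\pi$-neighborhood of its argument. The gradient of the resulting affine function is a *$\pi$-gradient* at $X$. Call $X$ *$\pi$-stationary* if some $\pi$-gradient $g$ satisfies
$$g\cdot(X'-X)\ge-\pi/2\quad\text{for all }X'\text{ in the box}.$$

**Lemma 3.5.** *There are a program $f(t,z_1,z_2)$ and a short $\pi>0$ such that, at every $\pi$-stationary point, the integer nearest to $z_1$ names a solution of the EOPL instance.*

*Proof.* Prefix each vertex with its potential. Vertices are now integers below a power of two $M=2^{O(s)}$, and every edge $u\to v$ has $u<v$. Put $T=16M$. The box is given by $7T\le t\le7T+8TM$ and $z\in[-M,M]^2$.

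*Pieces.* Write $[x]_u^v=u+(x-u)_+-(x-v)_+$. Each edge $u\to v$ has two *pieces*, each consisting of a curve and a time window:

| Type | Curve $\Gamma(t)$ | Window $[a,b]$ |
|---|---|---|
| 1 | $([t-8Tv]_u^v,\ u)$ | $[8Tu+6T,\ 8Tv+3T]$ |
| 2 | $(v,\ [t-8Tv-4T]_u^v)$ | $[8Tv+2T,\ 8Tv+7T]$ |

Together they travel from $(u,u)$ through $(v,u)$ to $(v,v)$. Along a path of the graph, consecutive windows overlap in an interval of length $T$, and their starting times differ by at least $4T$. On that overlap and within distance $2$ of it, both curves rest at the same point.

For a large $C$, the *value* of a piece is $C\Delta-t-a$, where
$$\Delta=\|z-\Gamma(t)\|_1+(a-t)_++(t-b)_+.$$

*The program.* Let $\sigma$ be the last ramp of Lemma 3.3(iii). The function $2\sigma(x-\frac14)$ rounds $x$ whenever $x$ is within $\frac14$ of an integer.

To compute $f_1$, apply this function to $z_2$ to obtain $u$. Use Lemma 3.4 to look up the successor $v$, and a flag that is $0$ if $u$ has an outgoing edge and $1$ otherwise. Evaluate the type 1 formula, with $\mathrm{dist}(z_2,\mathbb Z)$ in place of $|z_2-u|$ and with the absolute value of the flag added to $\Delta$. Define $f_2$ likewise, by rounding $z_1$ and looking up the predecessor. Put
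$$f_0=20t+\|z\|_1,\qquad f=\min(f_0,f_1,f_2).$$
We implement $|x|$ as $2x_+-x$ and $\min(x,y)$ as $x-(x-y)_+$.

Call $f_j$ *active* if $f_j\le f+1$. The quantities $f_0,t,a$ are $O(TM)$ even when rounding fails. So we can choose a short power of two $C\ge100$ such that an active $f_1$ or $f_2$ has $\Delta\le1/100$. Set $\pi=1/C$. We use four facts.

1. If $\|z-\Gamma(t)\|_\infty\le\pi$ for a piece of type $j$, then $f_j$ is the value of that piece. If $t$ also lies in its window, this value is at most $2-t-a<0$.
2. An active $f_1$ or $f_2$ is the value of a piece. Its rounding gate has slope zero, so $u$ and $v$ act as constants in every $\pi$-gradient.
3. A $\pi$-gradient of $f$ is a convex combination of $\pi$-gradients of active functions.
4. Two active pieces rest at the same point, and both curves have slope zero near $t$.

The first three facts follow from the construction. For the fourth, let the type 1 piece belong to $u\to v$, and let the type 2 piece belong to an edge with head $v'$. Near the second window, the first curve rests at $(u,u)$ or $(v,u)$. Comparing first coordinates gives $v'\in\{u,v\}$, so the pieces are consecutive.

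Fix a $\pi$-stationary point and its $\pi$-gradient $g$. If any pieces are active, let $\Gamma$ be their common point.

*Case 1: a piece is active and $\|z-\Gamma\|_\infty\le\pi$.* Suppose that an active piece is the first on its path and $t\le a+1$, or the last and $t\ge b-1$. Then $z_1$ rounds to an endpoint of that path. This endpoint is not $0$, since $t\ge7T$, and we are done. Assume that neither happens.

If an active piece had $t\ge b-1$, then by fact 1 the next piece would be lower by at least $4T-2$. So every active piece has $t<b-1$. Fact 1 also shows that an active piece or its predecessor has negative value, so $f_0$ is inactive.

Let $\Gamma'\in[0,1]^2$ be the slope of the curve used in $g$. By fact 4, it is common to the active pieces. In the direction $(1,\Gamma')$, the term $\|z-\Gamma(t)\|_1$ contributes zero and the window terms contribute at most zero. Thus $g\cdot(1,\Gamma')\le-1$. Half a step in this direction stays in the box, contradicting stationarity.

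*Case 2: otherwise.* Let $\nu$ be the total weight of the pieces in $g$. If $\nu>0$, then $|z_j-\Gamma_j|>\pi$ for some $j$. Moving $z_j$ by $\pi$ toward $\Gamma_j$ gives $(C\nu-1)\pi\le\pi/2$. In any event, $\nu\le2/C$.

The $t$-derivative of a piece is at least $-3C$, so
$$g_t\ge20(1-\nu)-3C\nu\ge1.$$
Stationarity forces $t\le7T+1$. At such a time, the only piece that can be active is the first one on the path from $0$, and its curve is at the origin.

If $\|z\|_\infty\le\pi$, fact 1 makes $f_0$ inactive. That piece is then active, and we are in Case 1. Hence $|z_j|>\pi$ for some $j$. Every active function has a $z_j$-derivative of magnitude at least $1$ with the sign of $z_j$. Moving $z_j$ by $\pi$ toward zero contradicts stationarity. □

### 3.3 Smoothing the Program

Call $F:[-1,1]^d\to\mathbb R$ *simple* if $d=O(1)$ and
$$F(x)=\sum_{i<j}Q_{ij}x_ix_j+\sum_iF_i(x_i),$$
where each $F_i'$ is an affine function plus a multiple of a ramp, and all coefficients are short. A *$\xi$-KKT point* satisfies $\nabla F(x)\cdot(x'-x)\ge-\xi$ for all $x'$ in the domain.

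**Lemma 3.6.** *There are a simple $F$ and a short $\xi>0$ such that the first three coordinates of every $\xi$-KKT point give, after rescaling, a $\pi$-stationary point of $f$.*

*Proof.* Let $x_1,x_2,x_3$ be the inputs. For a gate $\sigma(\ell)$, introduce variables $x_j=\ell$ and $x_{j+1}=(\mathrm{id}+\sigma)(x_j)$, and use $x_{j+1}-x_j$ as its value. Let $x_d$ be the output. The program now reads
$$x_j=\psi_j(\ell_j),\qquad4\le j\le d,$$
where $\ell_j$ is affine in earlier variables and $\psi_j$ has slopes in $[1,2]$. Restrict these variables to $[-R,R]$, where the short power of two $R$ exceeds the magnitudes of all their true values by at least $2$. For a small $\omega$, define
$$P_j=\int_0^{\ell_j}\psi_j+\int_0^{x_j}\psi_j^{-1}-\ell_jx_j,\qquad F=\sum_{j\ge4}\omega^jP_j+\omega^{d+1}x_d,\qquad\xi=\omega^{d+2}.$$
By Young's inequality, $P_j\ge0$, with equality when $x_j=\psi_j(\ell_j)$. Each variable occurs in at most one non-quadratic term. By Lemma 3.3, $F$ is simple once the box is rescaled. Rescaling preserves the KKT inequality, so we keep the present coordinates.

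Let $x$ be a $\xi$-KKT point. Below, $K$ denotes bounds of size $2^{O(s)}$ that do not depend on $\omega$. Put $r_j=\ell_j-\psi_j^{-1}(x_j)$. Then $\psi_j(\ell_j)-x_j=\theta_jr_j$, where $\theta_j$ is the average slope of $\psi_j$ between $\ell_j-r_j$ and $\ell_j$. If $r_j=0$, take a one-sided slope. For $j\ge4$,
$$\partial_jF=-\omega^jr_j+\sum_{i>j}\omega^i\theta_ir_i\,\partial_j\ell_i+\omega^{d+1}\mathbf 1[j=d].\tag{2}$$

We show by induction that $|r_j|\le K\sqrt\omega$ and that $x_j$ is within $K\sqrt\omega$ of its true value. If this holds for earlier variables, then $\psi_j(\ell_j)\in[-R,R]$. Testing this value for $x_j$ gives $\omega^j\theta_jr_j^2\le K\omega^{j+1}+\xi$, which proves both claims.

Every non-input variable is thus at distance at least $1$ from its bounds, so $|\partial_jF|\le\xi$. With $\alpha_j=\omega^{j-d-1}r_j$, equation (2) becomes
$$\alpha_j=\mathbf 1[j=d]+\sum_{i>j}\alpha_i\theta_i\,\partial_j\ell_i+O(\omega).$$
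For an input $j$, we have $\omega^{-d-1}\partial_jF=\sum_{i\ge4}\alpha_i\theta_i\,\partial_j\ell_i$.

Up to the error terms, these equations are the chain rule for the program in which $\psi_j$ is replaced by multiplication by $\theta_j$. For a ramp gate, $\theta_j-1$ is an average slope of the ramp within $K\sqrt\omega$ of its true argument. Hence the input part of $\omega^{-d-1}\nabla F$ is within $K\omega$ of a $\pi$-gradient. A sufficiently small $\omega=2^{-O(s)}$ completes the proof. □

### 3.4 Networks and Ladders

A *network* has nodes $v$ with masses $b_v>0$ and an energy $E(y)$. The energy is a sum of *links* $g(y_u-y_v)$, with each $g$ convex and piecewise linear. A *state* is a vector $y$ whose coordinates differ by at most $2$. It is *centered* if $\sum_vb_vy_v=0$. Put
$$\langle y,y'\rangle=\sum_vb_vy_vy'_v,\qquad\|y\|_b^2=\langle y,y\rangle,\qquad\Phi(y)=E(y)-\tfrac12\|y\|_b^2.$$
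A centered state $y$ is a *$\delta$-rest point* if, for all states $y'$,
$$E(y')-E(y)\ge\langle y,y'-y\rangle-\delta.\tag{3}$$
Translating $y'$ does not affect this inequality. An equivalent form is
$$\Phi(y)\le\Phi(y')+\tfrac12\|y'-y\|_b^2+\delta.\tag{4}$$

Our basic gadget implements one zigzag $\varphi$ with two new nodes. Let $N_\varphi(y_1,y_2)$ be the pair with the same midpoint as $(y_1,y_2)$ and with difference $\varphi(y_1-y_2)$. The map $N_\varphi$ is 1-Lipschitz in the maximum norm. If $\varphi(0)=0$, both outputs lie between the inputs.

**Lemma 3.7.** *Let $V,W$ be continuously differentiable and piecewise quadratic, with $V''\ge\kappa>0$ and $W''=V''\circ\varphi$ almost everywhere. There is a sum $\Lambda$ of four links, each with $q^{O(1)}$ pieces, such that in every state*
$$\Lambda(y)+V(y_3-y_4)-W(y_1-y_2)\ge\tfrac\kappa4e^2,\qquad e=\|(y_3,y_4)-N_\varphi(y_1,y_2)\|_\infty.$$
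*The left side is zero when $e=0$.*

*Proof.* Define
$$a_\pm(x)=\frac{x\pm\varphi(x)}2,\qquad A_\pm(x)=W'(x)\mp V'(\varphi(x)).$$
Where $\varphi'=1$, the functions $a_+$ and $A_-$ increase, while $a_-$ and $A_+$ are constant. Where $\varphi'=-1$, the roles are exchanged. Each curve $(a_\pm,A_\pm)$ is therefore a monotone staircase. So there are convex piecewise linear functions $g_\pm$ with
$$A_\pm(x)\in\partial g_\pm(a_\pm(x))\qquad(|x|\le4).$$
Their breakpoints and slopes are obtained by evaluating at $\pm4$ and at the turning points of $\varphi$.

The derivative of $g_+(a_+)+g_-(a_-)+V(\varphi)$ is $W'$. Choose an additive constant so that this function equals $W$. The subgradient inequalities and the strong convexity of $V$ give, for $|x|\le4$ and every $x'$,
$$g_+\Big(\frac{x+x'}2\Big)+g_-\Big(\frac{x-x'}2\Big)+V(x')\ge W(x)+\frac\kappa2(x'-\varphi(x))^2.\tag{5}$$
The linear terms cancel because $(A_+-A_-)/2+V'(\varphi)=0$. Set
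$$\Lambda=\tfrac12\big[g_+(y_1-y_4)+g_-(y_1-y_3)+g_+(y_3-y_2)+g_-(y_4-y_2)\big].$$
Put $x=y_1-y_2$, $x'=y_3-y_4$ and $\mu=y_1+y_2-y_3-y_4$. Average (5) at $x+\mu$ and $x-\mu$, both of which lie in $[-4,4]$. Since $W''\ge\kappa$, we obtain
$$\Lambda+V(x')-W(x)\ge\tfrac\kappa4(2\mu^2+r^2),\qquad r=x'-\varphi(x+\mu).$$
Finally, $e=(|\mu|+|x'-\varphi(x)|)/2\le|\mu|+|r|/2$, so $e^2\le2\mu^2+r^2$. If $e=0$, every step is an equality. □

A *ladder* chains such gadgets. It starts from two end nodes, and each zigzag adds a new pair of nodes, called a *rung*. Applying the maps $N_{\varphi_j}$ to the end values gives the *nominal* state $y^\circ$.

**Lemma 3.8.** *Let $W'(x)=\alpha_0+\alpha_1x+\alpha_2\sigma(x)$, where $\sigma$ is a ramp, the coefficients are rationals with $O(s)$ bits, and $\alpha_1,\alpha_1+\alpha_2\in[\kappa,2]$. For a short $\delta\in(0,1)$, there is a ladder with $h=O(k+\log(1/\delta)/w)$ rungs such that in every state*
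$$E(y)\ge W(y_1-y_2)+\frac\kappa{4h}\|y-y^\circ\|_\infty^2,\qquad E(y^\circ)\le W(y_1-y_2)+\delta.$$
*The nominal values lie between the end values $y_1,y_2$ and are 1-Lipschitz functions of them.*

*Proof.* Append to the zigzags of $\sigma$ further ones, for scales $\rho$ that decrease by factors of $q$. Each equals $\mathrm{sign}(x)\,\mathrm{dist}(x,\rho\mathbb Z)$ on $[-q\rho,q\rho]$ and has slope $1$ outside. These maps preserve signs almost everywhere, so $\sigma$ is unchanged. Use enough of them to map $[-2,2]$ into $[-\delta/2,\delta/2]$.

Let $c_j$ be the image of $0$ after $j$ zigzags, and replace $\varphi_j$ by $\varphi_j(\cdot+c_{j-1})-c_j$. Every zigzag now fixes $0$, and their composition maps $[-2,2]$ into $[-\delta,\delta]$. Choose functions $V_j$ with $V_0=W$ and
$$V_j''=\alpha_1+\alpha_2\mathbf 1[\varphi_h\circ\dots\circ\varphi_{j+1}>-c_h].$$
Their derivatives can be evaluated by Lemma 3.3(i).

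Attach rung $j$ by Lemma 3.7, applied to $V_j$, $V_{j-1}$ and $\varphi_j$. Across the last rung, put the linear interpolation of $V_h$ at $-2,-\delta,\delta,2$. This link is at least $V_h$ on $[-2,2]$ and at most $V_h+\delta$ on $[-\delta,\delta]$.

The inequalities of Lemma 3.7 telescope. Since the maps $N_{\varphi_j}$ are 1-Lipschitz, the errors $e_j$ satisfy $\|y-y^\circ\|_\infty^2\le(\sum_je_j)^2\le h\sum_je_j^2$. □

We need one variant, which we call a *brace*. Let $\beta,\beta'>0$ satisfy $\beta+h\beta'\le1$. Use $V_j(x)=x^2$ throughout, and use zigzags $\mathrm{dist}(\cdot,\rho\mathbb Z)$ that shrink $[-2,2]$ into $[-\delta,\delta]$. Multiply gadget $j$ by $(\beta+(j-1)\beta')/4$ and the last link by $(\beta+h\beta')/4$.

Let $x_j$ be half the difference across rung $j$, and let $x_0$ be half the difference between the ends. The same telescoping gives
$$E(y)\ge\beta x_0^2+\beta'\sum_{j\ge1}x_j^2+\frac\beta{8h}\|y-y^\circ\|_\infty^2,\tag{6}$$
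with equality up to $\delta$ in the nominal state. A brace cancels the part of $-\frac12\|y\|_b^2$ that comes from these differences, including the part due to its own nodes.

### 3.5 Assembling the Network

**Lemma 3.9.** *For $F$ and $\xi$ as in Lemma 3.6, there are a short $\delta>0$ and two networks in which every $\delta$-rest point yields a $\xi$-KKT point of $F$:*

- *a light network, with $O(k)$ nodes and masses in $\{1,\delta\}$;*
- *a braced network, whose masses are integer multiples of a number $\beta'$ and total $O(k^4)\beta'$.*

*Proof.* *Construction.* Create *terminals* $i^+,i^-$ of mass $1$ for $i=1,\dots,d$, and write $y_{i^\pm}=\mu_i\pm x_i$. In every state, $x\in[-1,1]^d$. Put $\gamma=1/(2d-1)$. Add ladders with the following ends and functions $W$:

- $(i^+,j^\pm)$ for $i<j$, with $W(t)=(\gamma/2\mp\varepsilon_0Q_{ij}/8)\,t^2$;
- $(i^+,i^-)$, with $W(2t)=\frac12(\gamma t^2+\varepsilon_0F_i(t))$.

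Here $\varepsilon_0=2^{-O(s)}$ is small enough that Lemma 3.8 applies with $\kappa=\gamma/8$ and that $\varepsilon_0\nabla F$ is 1-Lipschitz.

Add a mirror image of each ladder. The mirror exchanges $i^+$ with $i^-$, gives each inner node $v$ a new partner $v^*$, and turns a link $g(y_u-y_v)$ into $g(y_{v^*}-y_{u^*})$. We call all these ladders the *main* ladders. Since $2\gamma d=1+\gamma$ and $2\gamma(d-1)+\gamma=1$, their functions $W$ sum to
$$(1+\gamma)|\mu|^2-2\gamma\Big(\sum_i\mu_i\Big)^2+|x|^2+\varepsilon_0F(x),\tag{7}$$
where $|\cdot|$ is the Euclidean norm.

Let $h$ bound the number of rungs in any ladder or brace. From here on, the hidden constants in our estimates depend only on $d$. Let $\zeta$ be a small constant whose reciprocal is an integer. The inner nodes of main ladders have mass $\beta$, chosen as follows.

- In the light network, $\beta=\delta\le\zeta/h^2$.
- In the braced network, $\beta=\zeta/h^2$. Each inner pair $v,v^*$ is also joined by a brace, whose new nodes have mass $\beta'=\zeta^2/h^4$.

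The total mass is $O(1)$ in both cases.

*Estimates.* Fix a centered state $y$. Let $D$ be the largest deviation of a main ladder node from its nominal value. Let $D_v$ be the largest deviation in the brace on $v,v^*$, measured from the nominal state given by their actual values. In the light network, put $D_v=0$. Define
$$G=|\mu|^2+\Big(D^2+\beta\sum_vD_v^2\Big)\Big/h.$$
There are $O(h)$ inner main nodes and $O(h)$ braces, so the choice of masses gives the following bound.

(∗) Assign a number $O(|\mu|+D)$ to each inner main node, and a number $O(|\mu|+D+D_v)$ to each new node of brace $v$. The mass-weighted sum of their squares is $O(\zeta G)$.

Group the non-terminal nodes into the pairs $\{v,v^*\}$ and the rungs of the braces. A pair with node mass $b$, midpoint $\bar\mu$ and half-difference $\bar x$ contributes $b(\bar\mu^2+\bar x^2)$ to $\frac12\|y\|_b^2$. In the braced network, the terms $b\bar x^2$ are cancelled by (6). In the light network, they total $O(h\delta)$.

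When $\mu=0$, the nominal values of $v$ and $v^*$ are opposite. By the Lipschitz property, their actual midpoint is in general at most $|\mu|+D$ in absolute value. The rungs of their brace have midpoints at most $|\mu|+D+D_v$ in absolute value. By (∗), $\sum b\bar\mu^2=O(\zeta G)$. Centering gives $\sum_i\mu_i=-\sum b\bar\mu$, so Cauchy–Schwarz yields $(\sum_i\mu_i)^2=O(\zeta G)$.

Combining these bounds with Lemma 3.8, (6) and (7), we get
$$\Phi(y)\ge\varepsilon_0F(x)+\gamma|\mu|^2+\frac\gamma{32}(G-|\mu|^2)-O(\zeta G+h\delta).\tag{8}$$
Conversely, let $y'$ be a state that is nominal in all ladders and braces, with terminal coordinates $(x',\mu')$. It need not be centered. Dropping the nonpositive midpoint terms gives
$$\Phi(y')\le\varepsilon_0F(x')+\gamma|\mu'|^2+O(h\delta).\tag{9}$$

*Rest points are almost symmetric and nominal.* Let $y$ be a $\delta$-rest point. Take the nominal $y'$ with terminal coordinates $(x,(1-\gamma/2)\mu)$. This is a state, since its terminal vector is a convex combination of those for $(x,\mu)$ and $(x,0)$, and all other values lie between terminal values. By (∗),
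$$\tfrac12\|y'-y\|_b^2\le\frac{\gamma^2}4|\mu|^2+O(\zeta G).$$
Substituting this bound, (8) and (9) into (4) gives
$$\frac{\gamma^2}2|\mu|^2+\frac\gamma{32}(G-|\mu|^2)\le O(\zeta G+h\delta).$$
For a small enough constant $\zeta$, it follows that $G=O(h\delta)$. Hence
$$\Phi(y)\ge\varepsilon_0F(x)-O(h\delta).\tag{10}$$

*The KKT inequality.* Fix $x'\in[-1,1]^d$ and put $\tau=\sqrt{h\delta}$. Apply (4) to the nominal state with terminal coordinates $(x+\tau(x'-x),0)$. Its squared $b$-distance from $y$ is $O(\tau^2+G)=O(\tau^2)$. By (9) and (10),
$$\varepsilon_0F(x+\tau(x'-x))-\varepsilon_0F(x)\ge-O(\tau^2).$$
Therefore $\nabla F(x)\cdot(x'-x)\ge-O(\sqrt{h\delta}/\varepsilon_0)$. Since $h$ grows only logarithmically in $1/\delta$, some $\delta=2^{-O(s)}$ makes this at least $-\xi$. For that choice, $h=O(k)$. □

### 3.6 Few Items

It remains to realize rest points as market equilibria. Splitting the links at their breakpoints, we can write, up to a constant,
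$$E(y)=\sum_e\nu_e\max(y_u,y_v+\theta_e)-\sum_vc_vy_v,\qquad\sum_vc_v=\sum_e\nu_e.\tag{11}$$
Each *kink* $e$ has two nodes $u,v$ and a weight $\nu_e>0$. There are $\mathrm{poly}(k,q)$ kinks. Put $B=\sum_vb_v$.

Let $\eta>0$ be small. In the remaining expansions, hidden constants are polynomial in the size of the network, its coefficients and its inverse masses. They are therefore $2^{O(s)}$, and some $\eta=2^{-O(s)}$ is small enough.

Call a vector $y$ *admissible* if it is centered and $1+\eta y_u\le(1+2\eta)(1+\eta y_v)$ for all $u,v$. Every admissible vector is a state. Conversely, if $y'$ is a centered state, then $(1-2\eta)y'$ is admissible. An admissible $y$ is thus a $\delta$-rest point provided that
$$E(y')-E(y)\ge\langle y,y'-y\rangle-O(\eta)\quad\text{for all admissible }y'.\tag{12}$$

*Proof of Theorem 3.1(b).* Take the light network and create one item per node. There are two kinds of agents.

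- The agent for node $v$ has budget $b_v-\eta c_v$. Her disutility is $b_v$ for item $v$ and $(1+2\eta)b_l$ for every other item $l$.
- The agent for kink $e$ has budget $\eta\nu_e$. Her disutility is $b_u$ for item $u$, $b_v/(1+\eta\theta_e)$ for item $v$, and $2b_l$ for every other item $l$.

The budgets total $B$. At a CE, write $r_v=p_v/b_v=1+\eta y_v$. Then $y$ is centered and $r_{\max}\ge1$.

Suppose that $r_v<r_{\max}/(1+2\eta)$. No node agent takes item $v$, so $p_v\le\eta\sum_e\nu_e=O(\eta)$. A kink agent then earns $O(\eta)$ per unit of disutility from $v$, but at least $1/2$ from some other item. So nobody takes $v$, a contradiction. Hence $y$ is admissible.

For an admissible $y'$, define $r'$, $p'$ and $\lambda'$ in the same way. If agent $i$ takes some of item $v$, then $\lambda_i'/\lambda_i\ge p'_v/p_v$. Take logarithms, multiply by $p_vx_{iv}$ and sum. With $\ell_v=\log(r_v'/r_v)$, this gives
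$$\sum_i(\text{budget of }i)\log\frac{\lambda'_i}{\lambda_i}\ \ge\ \sum_vb_v(1+\eta y_v)\,\ell_v.$$
By admissibility, node agent $v$ has $\lambda'_v=r'_v$, and kink agent $e$ has $\lambda'_e=\max(r'_u,(1+\eta\theta_e)r'_v)$. The same holds without primes. Also, $\ell_v=\eta(y'_v-y_v)+O(\eta^2)$.

Cancel $\sum_vb_v\ell_v$ on both sides. Up to $O(\eta^3)$, the left side becomes $\eta^2(E(y')-E(y))$ and the right side becomes $\eta^2\langle y,y'-y\rangle$. This proves (12). Lemmas 3.9, 3.6 and 3.5 now recover a solution from the prices. □

### 3.7 Few Agents

*Proof of Theorem 3.1(a) and (c).* Using $\max(a,b)=a+b-\min(a,b)$, rewrite (11), up to a constant, as
$$E(y)=\sum_vc'_vy_v-\sum_e\nu_e\min(y_u,y_v+\theta_e),\qquad\sum_vc'_v=\sum_e\nu_e.$$
Create one agent with budget $b_v$ for each node $v$. There are two kinds of items.

- The item for node $v$ has disutility $b_v-\eta c'_v$ for agent $v$, and $1+2\eta$ times as much for everyone else.
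- The item for kink $e$ has disutility $\eta\nu_e$ for agent $u$, $\eta\nu_e(1+\eta\theta_e)$ for agent $v$, and $2\eta\nu_e$ for everyone else.

Consider a CE. The prices total $B$, and those of the node items total at least $\lambda_{\min}B/2$. So $\lambda_{\min}\le2$, and the kink items pay $O(\eta)$ in total. An agent with $\lambda_v>(1+2\eta)\lambda_{\min}$ would take no node item and could not earn her budget. Hence $\lambda=\rho(1+\eta y)$ for a scalar $\rho$ and an admissible $y$.

Let $Z(\lambda')=\sum_j\min_i\lambda'_id_{ij}$. For admissible $y'$, expansion gives
$$Z(1+\eta y')=B-\eta^2E(y')+O(\eta^3).\tag{13}$$
The equilibrium allocation shows that $Z(\lambda')\le\sum_v\lambda'_vb_v/\lambda_v$ for every $\lambda'>0$, with equality at $\lambda$. In particular, $Z(\lambda)=B$ and $\rho=1+O(\eta^2)$. Moreover,
$$\rho Z(1+\eta y')\le\sum_vb_v\frac{1+\eta y'_v}{1+\eta y_v}=B-\eta^2\langle y,y'-y\rangle+O(\eta^3).$$
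Subtracting $\rho Z(1+\eta y)=B$ and using (13) proves (12). The light network therefore gives part (a).

For part (c), use the braced network. Replace agent $v$ by $b_v/\beta'$ identical agents, each with budget $\beta'$. There are now $O(k^4)$ agents with equal budgets. Merging the bundles of identical agents turns any CE of this market into a CE of the original one, at the same prices. □

### 3.8 Selecting an Equilibrium

One reason given in [13] for listing all equilibria is to choose among them. A standard choice maximizes the product of the agents' disutilities [3].

**Theorem 3.10.** *In linear markets of bads with equal budgets, finding a CE whose product of disutilities is largest among all CE is W[1]-hard with respect to the number of agents.*

*Proof.* We reduce from $r$-Clique. With $w$-bit vertex names, an $(O(r^2),w)$-circuit tests whether an $r$-tuple $a$ is a clique. Form an EOPL instance with the edge $0\to1$ and an edge between the bit strings $1a0$ and $1a1$ for each clique $a$. The potential of a vertex is its name. Build market (c), which has $O(r^8)$ agents, and merge identical agents for the analysis.

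Consider the scale-invariant function
$$\Psi(\lambda)=B\log Z(\lambda)-\sum_vb_v\log\lambda_v.$$
On equilibria, the product of disutilities is an increasing function of $\Psi$. Since $Z(\lambda)$ is at most a constant times $\lambda_{\min}$, the function $\Psi$ has a maximizer $\lambda^*$. Normalize it so that $Z(\lambda^*)=B$. Maximality and the AM–GM inequality give
$$Z(\lambda)\le\sum_vb_v\lambda_v/\lambda_v^*\quad\text{for all }\lambda>0.$$
By separation, some allocation gives each agent $v$ disutility at most $b_v/\lambda_v^*$. As $Z(\lambda^*)=B$, these bounds are tight, and the allocation is a CE at prices $\min_i\lambda_i^*d_{ij}$. The selected CE therefore maximizes $\Psi$ globally.

By (13), $\Psi(1+\eta y')=\text{const}-\eta^2\Phi(y')+O(\eta^3)$ for admissible $y'$. So the selected rest point minimizes $\Phi$ over centered states, up to $\delta$. Nominal states with $\mu'=0$ are centered, and (9) and (10) give $F(x)\le\min F+\xi$. The penalties in Lemma 3.6 are nonnegative and vanish on exact evaluations. Hence the decoded point satisfies $f\le\min f+1$.

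The last piece of an edge with head $v$ has minimum value $-16Tv-9T$. If a clique exists, its edge has a larger head than the edge out of $0$. The last piece of the edge out of $0$ then cannot be active at the decoded point. By the proof of Lemma 3.5, the decoded solution lies on a clique edge. □

## 4 DISCUSSION

Under Hypothesis 2.2 and with arbitrary budgets, finding one competitive equilibrium requires nearly the same exponent as listing them all. This holds for both parameters of Garg and McGlaughlin [13]. The bounds concern exact equilibria: our markets store information in very small price differences, so they are consistent with the approximation schemes of [4, 6].

Two questions are left unsettled here. First, for equal budgets our bounds place the exponent between $n^{1/4-o(1)}$ and $O(n)$. The loss comes from the braces and from the masses needed to stabilize them. Second, our bound for few items uses unequal budgets, and we make no claim about few items with equal budgets.

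## REFERENCES

[1] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. 2016. Can Almost Everybody Be Almost Happy? In *Proc. ITCS*.

[2] Y. Babichenko and A. Rubinstein. 2021. Settling the Complexity of Nash Equilibrium in Congestion Games. In *Proc. STOC*.

[3] A. Bogomolnaia, H. Moulin, F. Sandomirskiy, and E. Yanovskaya. 2017. Competitive Division of a Mixed Manna. *Econometrica* 85(6), 1847–1871.

[4] S. Boodaghians, B. R. Chaudhury, and R. Mehta. 2022. Polynomial Time Algorithms to Find an Approximate Competitive Equilibrium for Chores. In *Proc. SODA*.

[5] S. Brânzei and F. Sandomirskiy. 2024. Algorithms for Competitive Division of Chores. *Math. Oper. Res.* 49(1).

[6] B. R. Chaudhury, J. Garg, P. McGlaughlin, and R. Mehta. 2022. Competitive Equilibrium with Chores: Combinatorial Algorithm and Hardness. In *Proc. EC*.

[7] B. R. Chaudhury, C. Kroer, R. Mehta, and T. Nan. 2024. Competitive Equilibrium for Chores: from Dual Eisenberg-Gale to a Fast, Greedy, LP-based Algorithm. In *Proc. EC*.

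[8] N. Devanur and R. Kannan. 2008. Market Equilibria in Polynomial Time for Fixed Number of Goods or Agents. In *Proc. FOCS*.

[9] Y. Disser and M. Skutella. 2018. The Simplex Algorithm Is NP-Mighty. *ACM Trans. Algorithms* 15(1).

[10] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. 2023. The Complexity of Gradient Descent: CLS = PPAD ∩ PLS. *J. ACM* 70(1).

[11] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. 2024. The Complexity of Computing KKT Solutions of Quadratic Programs. In *Proc. STOC*.

[12] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. 2020. Unique End of Potential Line. *J. Comput. Syst. Sci.* 114.

[13] J. Garg and P. McGlaughlin. 2020. Computing Competitive Equilibria with Mixed Manna. In *Proc. AAMAS*.

[14] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. 2022. Further Collapses in TFNP. In *Proc. CCC*.

[15] P. Hubáček and E. Yogev. 2020. Hardness of Continuous Local Search: Query Complexity and Cryptographic Lower Bounds. *SIAM J. Comput.* 49(6).

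[16] K.-I. Ko. 1983. On Self-Reducibility and Weak P-Selectivity. *J. Comput. Syst. Sci.* 26(2).

[17] C. Kroer, R. Mehta, and T. Nan. 2026. The Complexity of Computing a Competitive Equilibrium in Fisher Markets with Chores. arXiv:2611.11556.

[18] Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng. 2026. Competitive Equilibrium for Linear Chores is CLS-complete. arXiv:2611.06589.

[19] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. 2026. ETH is Dead, Long Live SH. arXiv:2611.02650.

[20] M. Pătraşcu and R. Williams. 2010. On the Possibility of Faster SAT Algorithms. In *Proc. SODA*.

[21] N. Zadeh. 1973. A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms. *Math. Programming* 5.
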